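# Sharp Separation Threshold of Multi-snapshot Newtonized Orthogonal Matching Pursuit for Line Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, multi-snapshot Newtonized orthogonal matching pursuit (MNOMP) finds the right model order, approaches the Cramér–Rao bound (CRB) and improves with the number of snapshots. In this paper, these properties are proved under a frequency separation condition, and the separation that the algorithm needs is determined. For $K$ sources and $T$ snapshots, the separation above which MNOMP succeeds for all frequencies and gains is of order
$$1+\frac{\log K}{\log(2+T/\log K)}$$
discrete Fourier transform (DFT) bins. Random source waveforms attain this order, and no waveforms do better. When $T/\log K\to\infty$ and $\log T=o(\log K)$, the leading constant is $2/\pi$. Above the threshold, MNOMP finds one new source per iteration at any dynamic range, attains the CRB at high signal-to-noise ratio (SNR), and asymptotically respects its nominal overestimating probability. Below it, the least squares update can focus the sidelobes of weak sources into a false peak.

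**Keywords:** Orthogonal matching pursuit, line spectrum, Newton refinement, multiple measurement vectors, separation threshold, Cramér–Rao bound

## I. Introduction

Estimating the number and frequencies of sinusoids in noise is a basic task in radar, array processing and channel estimation. A widely used approach detects the strongest sinusoid in the residual, refines all the sinusoids found so far, and repeats. MNOMP, due to Zhu, Han, Blum and Xu [1], is the multi-snapshot form of this approach. It extends NOMP [2] and is related to RELAX [3].

The theory in [1], [2] bounds the number of iterations and shows that the residual norm after $m$ iterations is $O(m^{-1/2})$. It does not show that the true frequencies are found. The overestimating probability is computed by assuming that they have been found, and the accuracy and the benefit of snapshots are supported by simulation.

The obstacle is the slow decay of the Dirichlet kernel. At a separation of $\Delta$ bins, the sidelobes of $K$ sources can add up to order $(\log K)/\Delta$. We show that the least squares update can amplify them further by a power of $K$. The competition between this power and the averaging over snapshots decides whether MNOMP succeeds.

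### A. Related work

The closest recovery guarantees remove the sidelobes by tapering the data. Eftekhari and Wakin [4] use a prolate window and a separation of order $\log N$ bins, where $N$ is the number of samples. Han, Huang, Wang and Zhang [5] prove noiseless single-snapshot recovery at constant separation for a tapered sliding OMP. They also show that a separation of $C\log K$ suffices for the first detection without a taper. We borrow from [5] the amplitude-weighted frequency errors and the induction on the strongest undetected amplitude. A taper replaces the likelihood by a less efficient criterion, and MNOMP does not use one.

The continuous OMP theory of [6] does not cover sinusoids. The recent work [7] improves the detection threshold of MNOMP through an analysis of the single-target test.

The benefit of random snapshots is known for greedy methods over finite dictionaries [8] and for atomic norm minimization [9]. Convex and subspace methods work at constant separation [9], [10], [11], so the threshold found here belongs to MNOMP and is not an information-theoretic limit. Classical efficiency results [12] concern the maximum likelihood estimate and do not show that a greedy search reaches it.

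### B. Contributions

- We prove that MNOMP, with its finite grid, Newton steps and stopping rule, returns the sources above its detection threshold and nothing spurious (Theorem 1). The dynamic range enters only through a logarithm in the number of refinement rounds.
- We bound the distance between its error and a Gaussian vector with the CRB as covariance, and we justify its stopping criterion (Theorem 2).
- We prove a matching converse for every family of waveforms (Theorems 3 and 4). One snapshot requires a separation of order $\log K$. At a fixed large separation $\Delta$, the critical number of snapshots is
$$T=K^{\frac{2}{\pi\Delta}+O(\Delta^{-2})}.\tag{1}$$

*Outline:* Sections II and III describe the model and the algorithm. Section IV bounds the sidelobe leakage. Section V proves convergence, and Section VI treats accuracy and stopping. Section VII determines the threshold, and Section VIII concludes.

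*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line. Gradients and the adjoint $(\cdot)^*$ refer to the real inner product $\Re\langle\cdot,\cdot\rangle$.

## II. Problem Setup

Frequencies are measured in DFT bins, so $f=N\omega/2\pi$, and $d(f,f')$ is the distance modulo $N$. For $K\ge2$ sources, the $N\times T$ measurement is
$$Y=\sum_{k=1}^K a(f_k)x_k^{\rm T}+Z,\qquad [a(f)]_n=\frac{e^{2\pi {\rm i}ft_n}}{\sqrt N},\qquad t_n=\frac{2n-N-1}{2N}.\tag{2}$$
This is the model of [1] with the phase reference at the array centre. Since $a(f+N)=\pm a(f)$, we always use the representative of $f$ closest to the source under discussion. Put
$$D(u)=a(f+u)^{\rm H}a(f)=\frac1N\sum_{n=1}^N\cos(2\pi ut_n)=\chi(u)\sin\pi u,\qquad \chi(u)=\frac1{N\sin(\pi u/N)}.$$
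We have $a'(f)\perp a(f)$ and $\kappa:=\|a'(f)\|^2\in[\pi^2/4,\pi^2/3]$.

Each $x_k$ is a nonzero complex multiple of a unit *waveform* $\phi_k\in\mathbb C^T$. Write $\Phi=[\phi_1,\dots,\phi_K]$ and $s_k=\|x_k\|$, with extreme values $s_{\min}$ and $s_{\max}$. A *scene* is a choice of $N$, the frequencies and the complex gains. It is $\Delta$-*separated* if $d(f_j,f_k)\ge\Delta\ge1$ for $j\ne k$, which implies $K\Delta\le N$.

The waveforms are $\rho$-*spread* if
$$\|\Phi z\|\le10(\|z\|+\rho\|z\|_1)\quad\text{for all }z\in\mathbb C^K.\tag{3}$$
This property is unaffected by the phases of the gains, so for a given scene we may write $x_k=s_k\phi_k$. With the absolute constant $C_0$ of Lemma 4, define
$$\ell=\frac{\log 2K}{\Delta},\quad \Lambda=e^{(1/\pi+C_0/\Delta)\ell},\quad \Gamma=(1+\ell)\Lambda,\quad \epsilon=\frac1\Delta+\rho\ell\Gamma.\tag{4}$$
Our sufficient condition for recovery will be $\epsilon\le c$.

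Let $\|y\|_{\mathcal A}=\inf\{\sum|z_i|:y=\sum z_ia(\theta_i)\}$ be the atomic norm, whose dual is $\sup_f|a(f)^{\rm H}y|$. Bernstein's inequality and duality give $\|a^{(r)}(f)\|_{\mathcal A}\le\pi^r$. We say that the noise has *level* $\nu$ if
$$\|y^{\rm H}Z\|\le\nu\quad\text{whenever }\|y\|\le1\text{ and }\|y\|_{\mathcal A}\le\Gamma.\tag{5}$$

The following standard estimates are proved in the Appendix.

**Lemma 1.** (a) Every $\Phi$ is $1$-spread. If $|\phi_j^{\rm H}\phi_k|\le\mu$ for $j\ne k$, then $\Phi$ is $\sqrt\mu$-spread. Independent waveforms that are uniform on the sphere are $\rho_T$-spread with probability at least $1-1/(2K)$, where
$$\rho_T=\min\{1,\sqrt{\log(2K)/T}\}.$$

(b) If $Z$ has independent $\mathcal{CN}(0,\sigma^2)$ entries, then with probability at least $1-\delta$ it has level
$$\nu=C\sigma\big(\sqrt T+\Gamma\sqrt{\log N}+\sqrt{\log(1/\delta)}\big).\tag{6}$$

## III. MNOMP Algorithm

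### A. Single frequency

To refine an estimate $(\theta,\hat x)$, let $V$ be $Y$ minus all the other estimated sinusoids. Put $q(f)=(a(f)^{\rm H}V)^{\rm T}$ and $G=\|q\|^2$. First reset $\hat x=q(\theta)$. Then repeat the following step $R_s$ times: compute
$$\theta^+=\theta+G'(\theta)/h(\theta),$$
and move to $(\theta^+,q(\theta^+))$ if $h(\theta)>0$ and $G(\theta^+)>G(\theta)$.

The curvature used in [1] is $h=-2\Re\langle\tilde q'',\tilde q\rangle$, where $\tilde q(f)=e^{-{\rm i}\varpi f}q(f)$ and $\varpi=\pi(1-1/N)$ accounts for the phase reference. Our results hold for any $\varpi\in[0,\pi]$, and also for the exact choice $h=-G''$.

**Lemma 2.** Let $x\neq0$ and $\zeta\le c$. Suppose that $q(f+u)=D(u)x+e(u)$, with $\|e^{(r)}(u)\|\le\zeta\|x\|$ for $|u|\le1/7$ and $r=0,1,2$. A step from $\theta=f+u$ with $|u|\le1/7$ leads to $\theta^+=f+u^+$, where
$$|u^+|\le0.85|u|+C\zeta\le\frac17,\qquad |u^+-u|\le\frac{C|G'(\theta)|}{\|x\|^2},\qquad G(\theta^+)-G(\theta)\ge\frac{cG'(\theta)^2}{\|x\|^2}.$$

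*Proof.* Take $\|x\|=1$. Since $\cos(\pi/7)>0.9$, the quantities $D$, $-D'/(\kappa u)$ and $-D''/\kappa$ lie in $[0.9,1]$. If $e=0$, then $h/2$ equals $-DD''+\varpi^2D^2$ or $-DD''-D'^2$. Using $\varpi^2\le4\kappa$ and $D'^2\le0.07\kappa$, we obtain
$$\frac h{2\kappa}\in[0.74,5],\qquad -\frac{G'}{2\kappa u}\in[0.81,1],\qquad -G''\le2\kappa.$$
Hence $|u^+|\le0.85|u|$. A general $e$ changes $h$, $G'$ and $G''$ by $O(\zeta)$, which gives the first two claims. By Taylor's theorem, the gain is at least $(G'^2/h)(1-(\kappa+C\zeta)/h)\ge cG'^2$. In particular, every nonzero step is accepted. ∎

### B. Multiple frequencies

Fix an integer oversampling factor $\gamma\ge4$ and a threshold $\tau>0$. Let $W$ be the current residual, initially $Y$.

**Algorithm 1 (MNOMP [1]).** While $\max_{f\in\mathbb Z}\|a(f)^{\rm H}W\|^2>\tau$:

1. Detect a maximizer of $\|a(f)^{\rm H}W\|$ over $f\in\gamma^{-1}\mathbb Z$.
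2. Refine the new estimate.
3. Perform $R_c$ rounds, each of which refines every estimate once.
4. Update all amplitudes by least squares.

We call a run *correct* if its output consists of exactly one estimate within $1/7$ bin of $f_k$ for each $k$ in a set $S$ with
$$\{k:s_k\ge2\sqrt\tau\}\subseteq S\subseteq\{k:s_k>\sqrt\tau/2\}.\tag{7}$$

A *state* for a set $S$ of sources is a family of estimates $(\theta_j,\hat x_j)$, $j\in S$. We use the coordinates
$$u_j=\theta_j-f_j,\qquad v_j=(\hat x_j-x_j,\ \sqrt\kappa\,s_ju_j),\qquad \|v\|_{\rm rel}=\max_{j\in S}\|v_j\|/s_j.$$
Put $M(v)=\sum_{j\in S}a(\theta_j)\hat x_j^{\rm T}$, $W=Y-M(v)$ and $E(v)=\|W\|_{\rm F}^2$. The state is *stationary* if $\nabla E(v)=0$. Throughout, $s=\max_{k\notin S}s_k$ is the strongest undetected amplitude, and $s=0$ if all sources are detected.

Let $k(f)$ be a source nearest to $f$. Put $Y_k=a(f_k)x_k^{\rm T}$ for $k\notin S$ and $Y_k=0$ for $k\in S$. The *deviation* of a state is
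$${\rm dev}(v)=\max\Big\{\max_j\|v_j\|,\ \ \|\nabla E(v)\|,\ \ \sup_{f,\ r\le2}\|a^{(r)}(f)^{\rm H}(W-Y_{k(f)})\|\Big\}.$$
When it is small, the residual spectrum has an isolated peak at each strong undetected source and is small elsewhere.

## IV. Sidelobe Leakage

### A. The Gram matrix

A *packet at $f$* is a vector with entries $\psi(t_n)[a(f)]_n$, where $\psi$ is holomorphic and bounded by $1$ in the unit disc. For $|u|\le1$ and $r\le2$, the vector $a^{(r)}(f+u)$ is $C$ times a packet at $f$. The difference $a^{(r)}(f+u)-a^{(r)}(f)$ is $C|u|$ times a packet.

**Lemma 3.** Packets $b$ at $f$ and $b'$ at $f'$ satisfy $|b^{\rm H}b'|\le\min\{1,6/d(f,f')\}$. If $b_j,b_j'$ are packets at $\Delta$-separated points $f_j$, the off-diagonal part of $[b_j^{\rm H}b'_k]$ has norm at most $12/\Delta$. For $b_j=b_j'=a(f_j)$, its norm is at most $1/\Delta$.

*Proof.* The inequality of Montgomery and Vaughan [13] gives, for $m\le N$,
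$$\Big|\sum_{n\le m}\Big|\sum_jz_je^{2\pi{\rm i}f_jt_n}\Big|^2-m\|z\|^2\Big|\le\frac N\Delta\|z\|^2.$$
Thus the off-diagonal part of $[N^{-1}\sum_{n\le m}e^{2\pi{\rm i}(f_k-f_j)t_n}]$ has norm at most $1/\Delta$. Summing the geometric series bounds its entries by $1/(2d(f_j,f_k))$. By summation by parts, inserting a weight $t_n^p$ multiplies both bounds by at most $3\cdot2^{-p}$. Now expand the functions $\psi$ in Taylor series. Their coefficients are bounded by $1$, and $\sum_{p,p'\ge0}3\cdot2^{-p-p'}=12$. ∎

We combine this lemma with the elementary bounds
$$\sum_{j\ne k(f)}d(f,f_j)^{-1}\le C\ell,\qquad \sum_{j\ne k(f)}d(f,f_j)^{-2}\le C\Delta^{-2}.\tag{8}$$

The next lemma is the main estimate. It applies even when the Gram matrix is far from diagonally dominant. Section VII shows that the coefficient $1/\pi$ in $\Lambda$ cannot be reduced.

**Lemma 4.** Let $\Delta\ge C$, let $|\theta_j-f_j|\le1/7$ for $j\in S$, and put $A=[a(\theta_j)]$ and $\Sigma=A^{\rm H}A$. Then $\|\Sigma^{-1}\|\le2$. For a suitable absolute constant $C_0$ in (4), every absolute row or column sum of $\Sigma^{-1}$ is at most $C\Lambda$.

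*Proof.* The first claim follows from Lemma 3. For the second, we may treat the $\theta_j$ as $\Delta$-separated, since replacing $\Delta-2/7$ by $\Delta$ only changes $C_0$. The matrix $\Sigma$ is real and symmetric. It therefore suffices to bound one entry $z_0$ of a real solution of $\Sigma z=b$ with $\|b\|_\infty\le1$. Translate so that $\theta_0=0$, and choose representatives with $|\theta_k|\le N/2$. This changes only signs.

Put $e_k=(\cos\pi\theta_k,\sin\pi\theta_k)^{\rm T}$ and $e_k^\perp=(-\sin\pi\theta_k,\cos\pi\theta_k)^{\rm T}$. Then
$$\Sigma_{jk}=\chi(\theta_j-\theta_k)\,e_j^{\rm T}e_k^\perp\qquad(j\ne k).$$
For $n\ge0$, let $B_n=\{k:|\theta_k|<2^n\Delta\}$ and $I_n=B_{n+1}\setminus B_n$. We have $B_0=\{0\}$ and $|B_n|\le2^{n+1}$. Define
$$F_n=\sum_{k\notin B_n}\chi(\theta_k)z_ke_k^\perp,\qquad m_n=2+\sup_{l\ge n}\|F_l\|,\qquad \beta_n=\sup_{l\ge n}2^{-l/2}\|z_{B_l}\|.$$
Since $\chi$ is odd, $z_0=b_0+e_0^{\rm T}F_0$, and so $|z_0|\le m_0$. Also $m_n=2$ for large $n$.

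We first show that the two-dimensional vector $F_n$ describes the influence of distant points on $B_n$:
$$z_j=b_j+e_j^{\rm T}F_n+r_{n,j}\quad(j\in B_n),\qquad \|r_n\|\le C2^{n/2}\beta_n/\Delta.\tag{9}$$
There are three contributions to $r_n$. We use $\|z_{I_l}\|_1\le C2^l\beta_n$ for $l\ge n$, and $|\chi(u)|\le1/(2|u|)$ for $|u|\le N/2$.

- Interactions inside $B_{n+1}$ have norm at most $\|z_{B_{n+1}}\|/\Delta$, by Lemma 3.
- For $k\in I_l$ with $l>n$, we replace $\chi(\theta_k-\theta_j)$ by $\chi(\theta_k)$. Since $|\chi'(u)|\le C/u^2$ for $|u|\le3N/4$, the error is at most $C2^n/(4^l\Delta)$. Multiplying by $|z_k|$ and summing gives at most $C\beta_n/\Delta$ for each $j$.
- Replacing $F_{n+1}$ by $F_n$ costs at most $C\beta_n/\Delta$ for each $j$.

This proves (9). It implies $\beta_n\le\sqrt2\,m_n+C\beta_n/\Delta$, and hence $\beta_n\le2m_n$.

Now insert (9), at level $n+1$, into $F_n-F_{n+1}$:
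$$F_n=(I+Q_n)F_{n+1}+\sum_{k\in I_n}\chi(\theta_k)(b_k+r_{n+1,k})e_k^\perp,\qquad Q_n=\sum_{k\in I_n}\chi(\theta_k)e_k^\perp e_k^{\rm T}.$$
Let $w_n=\sum_{k\in I_n}|\chi(\theta_k)|$ and $p_n=(2^{-n}|I_n|)^{1/2}\le2$, so that $w_n\le p_n^2/\Delta$. We have $\|Q_n\|\le w_n$. Because $e_k$ and $e_k^\perp$ are orthonormal, we also have $|y^{\rm T}Q_ny|\le\frac12w_n\|y\|^2$. Consequently
$$\|I+Q_n\|\le(1+w_n+w_n^2)^{1/2}\le1+w_n/2+Cp_n/\Delta^2.$$
The terms with $b_k$ contribute at most $w_n$. By Cauchy–Schwarz, those with $r_{n+1,k}$ contribute at most $Cp_nm_{n+1}/\Delta^2$. Therefore
$$m_n\le(1+w_n/2+Cp_n/\Delta^2)\,m_{n+1}.$$

Finally, $|\chi(u)|\le1/(\pi|u|)+C/N$ for $|u|\le N/2$, and $K/N\le1/\Delta$. Summing on both sides of $\theta_0$ gives $\sum_nw_n\le2\ell/\pi+C/\Delta$. Also $\sum_np_n\le\sum_n\min\{2,(2^{-n}K)^{1/2}\}\le C\log2K$. Thus $m_0\le C\exp(\ell/\pi+C\ell/\Delta)$. ∎

### B. The residual

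**Lemma 5.** Let $\Phi$ be $\rho$-spread, let $\epsilon\le c$, and let the noise have level $\nu$. Consider any state with $|u_j|\le1/7$ and least squares amplitudes. Put $\beta=\max\{s,\max_js_j|u_j|\}$ and
$$b_k=s_ka(f_k)\quad(k\notin S),\qquad b_j=s_j\big(a(f_j)-D(u_j)a(\theta_j)\big)\quad(j\in S).$$
Then, for all $f$, $r\le2$ and $j\in S$,
$$\|a^{(r)}(f)^{\rm H}(W-b_{k(f)}\phi_{k(f)}^{\rm T})\|+\|\hat x_j-D(u_j)x_j\|\le C(\epsilon\beta+\nu),\tag{10}$$
where the second term is omitted if $S=\emptyset$. If the state is stationary and $\|v\|_{\rm rel}\le1/5$, then
$${\rm dev}(v)\le C(\epsilon s+\nu).\tag{11}$$

*Proof.* With $B=[b_1,\dots,b_K]$,
$$Y=\sum_{j\in S}a(\theta_j)D(u_j)x_j^{\rm T}+B\Phi^{\rm T}+Z,\qquad W=(I-A\Sigma^{-1}A^{\rm H})(B\Phi^{\rm T}+Z).$$
Each $b_k$ is $C\beta$ times a packet at $f_k$, and $a(\theta_j)^{\rm H}b_j=0$. By Lemma 3 and (8), $A^{\rm H}B$ has norm at most $C\beta/\Delta$ and absolute row sums at most $C\beta\ell$.

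Let $w=a^{(r)}(f)$. By Lemmas 3 and 4, the row $w^{\rm H}A\Sigma^{-1}$ has Euclidean norm at most $C$ and $\ell_1$ norm at most $C\Gamma$. After its entry $k(f)$ is removed, the row $w^{\rm H}B$ has Euclidean norm at most $C\beta/\Delta$ and $\ell_1$ norm at most $C\beta\ell$. Hence
$$w^{\rm H}(W-b_{k(f)}\phi_{k(f)}^{\rm T})=(\Phi z)^{\rm T}+y^{\rm H}Z,$$
where
$$\|z\|\le C\beta/\Delta,\quad\|z\|_1\le C\beta\ell\Gamma,\quad\|y\|\le C,\quad\|y\|_{\mathcal A}\le C\Gamma.$$
The vector $(\hat x_j-D(u_j)x_j)^{\rm T}$ is row $j$ of $\Sigma^{-1}A^{\rm H}(B\Phi^{\rm T}+Z)$, and it has the same form. Now (3) and (5) give (10).

Stationarity in $\theta_j$ says that $\Re\langle a'(\theta_j)^{\rm H}W,\hat x_j^{\rm T}\rangle=0$. We have $a'(\theta_j)^{\rm H}b_j=s_jD'(u_j)$ and $|D'(u_j)|\ge0.9\kappa|u_j|$. Moreover, $\Re\langle x_j,\hat x_j\rangle\ge0.8s_j^2$ and $\|\hat x_j\|\le1.2s_j$. Thus (10) gives $s_j|u_j|\le C(\epsilon\beta+\nu)$. Taking the maximum over $j$ and using $\epsilon\le c$, we get $\max_js_j|u_j|\le C(\epsilon s+\nu)$. Substituting this into (10), with $\|b_j\|\le Cs_j|u_j|$ for $j\in S$, proves (11). ∎

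The lemma holds for all sets $S$ at once. It therefore covers the data-dependent order in which MNOMP detects the sources.

## V. Convergence

### A. One iteration

Let $J(v)$ be the derivative of $M$. It maps $(y_j,p_j)_{j\in S}$ to
$$\sum_{j\in S}\Big(a(\theta_j)y_j^{\rm T}+\frac{p_j}{\sqrt\kappa\,s_j}a'(\theta_j)\hat x_j^{\rm T}\Big),$$
and $\nabla E=-2J^*W$. Put
$${\rm res}_j(v)=\max_{r\le2,\ |u|\le1/7}\|a^{(r)}(f_j+u)^{\rm H}W\|.$$
The matrix $\nabla^2E-2J^*J$ is block diagonal. For $\|v\|_{\rm rel}\le1/5$, its $j$th block has norm at most $C\,{\rm res}_j/s_j$. In this region, Lemma 3 gives
$$\|J(0)^*J(0)-I\|\le C/\Delta,\qquad\|J(v)-J(0)\|\le C\|v\|_{\rm rel},\tag{12}$$
$$\|\nabla^2E-2J(0)^*J(0)\|\le C\max_j\frac{\|v_j\|+{\rm res}_j}{s_j},\qquad \|[\nabla^2E]_{ij}\|\le\frac C{d(f_i,f_j)}\quad(i\ne j).\tag{13}$$
Integrating along a segment, we obtain
$${\rm dev}(v)\le{\rm dev}(v^\star)+C\|v-v^\star\|\quad\text{if }\ {\rm dev}(v^\star)+\|v-v^\star\|\le\tfrac15\min_{j\in S}s_j.\tag{14}$$

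**Lemma 6.** Let $\zeta\le c$, $\Delta\ge1/\zeta$ and $0.85^{R_s}\le\zeta$. Suppose that $s>0$, that $s_j\ge0.9s$ for $j\in S$, and that ${\rm dev}(v)\le\zeta s$. Then the next iteration detects a frequency within $1/7$ bin of a source $k\notin S$ with $s_k\ge0.9s$. It ends within distance
$$s\exp\big(-cR_c/(1+\ell)^2\big)$$
of a stationary state $v^\star$ for $S\cup\{k\}$ with $\|v^\star\|_{\rm rel}\le C\zeta$.

*Proof.* **Detection.** Some grid point lies within $1/8$ bin of the strongest undetected source. So the selected point $f$ has $k=k(f)\notin S$ and
$$s_k|D(f-f_k)|\ge(D(1/8)-2\zeta)s.$$
The function $D$ decreases on $[0,1]$, and $|D|\le1/2$ on $[1,N/2]$. Also $D(1/8)\ge\cos(\pi/8)>0.92$ and $D(1/8)-D(1/7)\ge c$. Hence $|f-f_k|\le1/7$ and $s_k\ge0.9s$.

**Single refinement.** Lemma 2 gives $|u_k|\le C\zeta$ and $\|\hat x_k-x_k\|\le C\zeta s$. Call the enlarged state $v^0$. Subtracting the new sinusoid leaves ${\rm res}_k\le C\zeta s$. For $j\in S$, it changes ${\rm res}_j$ and the $j$th gradient block by at most $Cs/d(f_j,f_k)$. By (8),
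$$\max_j\big(\|v^0_j\|+{\rm res}_j(v^0)\big)\le r_0,\qquad\|\nabla E(v^0)\|\le r_0,\qquad r_0:=C\zeta s.$$

**Confinement of the cyclic refinement.** Let $\mathcal B$ be the closed Euclidean ball of radius $C_1r_0$ about $v^0$. The absolute constant $C_1$ is chosen below, and $\zeta$ is small compared with $1/C_1$. By (12) and (13), $I\preceq\nabla^2E\preceq3I$ on $\mathcal B$. Lemma 2 applies to every refinement that starts in $\mathcal B$.

By strong convexity, each point of $\mathcal L=\{v\in\mathcal B:E(v)\le E(v^0)\}$ lies within $2r_0$ of $v^0$. Its gradient therefore has norm at most $7r_0$. For $C_1>2$, the minimizer $v^\star$ of $E$ on $\mathcal B$ is interior, hence stationary.

The algorithm makes three kinds of moves, none of which increases $E$.

- An amplitude reset has length $\frac12\|\nabla_{\hat x_j}E\|$.
- A Newton step starts with $\partial E/\partial\theta_j=-G'$. By Lemma 2, its length is at most $C|G'|/s_j\le C\|\nabla E\|$.
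- The least squares update adds $\Sigma^{-1}A^{\rm H}W$ to the amplitudes, so its length is at most $\|\nabla E\|$.

These constants do not depend on $C_1$. For $C_1$ large enough, a move from $\mathcal L$ ends in $\mathcal B$, and hence in $\mathcal L$. All iterates therefore stay in $\mathcal L$.

**Rate.** We follow the usual analysis of block coordinate descent [14]. Consider a round starting at $v$. Let $g_j$ be the $j$th gradient block just before estimate $j$ is refined, and let $y_j$ be the resulting displacement. Since $E$ does not increase, strong convexity gives $\|y_j\|\le2\|g_j\|$.

The amplitude reset lowers $E$ by $\frac14\|\nabla_{\hat x_j}E\|^2$. It changes the frequency component of the gradient by at most $\frac32\|\nabla_{\hat x_j}E\|$. By Lemma 2, the first Newton step then lowers $E$ by at least $c$ times the square of the new frequency component. Together they lower $E$ by at least $c\|g_j\|^2$.

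By (13),
$$\|\nabla_jE(v)-g_j\|\le C\sum_{i\ne j}\|y_i\|/d(f_i,f_j).$$
The Schur test and (8) give $\|\nabla E(v)\|^2\le C(1+\ell)^2\sum_j\|g_j\|^2$. Strong convexity also gives
$$\|v-v^\star\|^2\le2(E(v)-E(v^\star))\le\|\nabla E(v)\|^2.$$
Each round thus multiplies $E-E(v^\star)$ by at most $1-c/(1+\ell)^2$. The initial gap is at most $r_0^2/2$, and the claim follows. ∎

### B. Recovery of all frequencies

From now on, $R_s$ is at least a sufficiently large absolute constant.

**Theorem 1.** Let $\Phi$ be $\rho$-spread, let the scene be $\Delta$-separated, and let the noise have level $\nu$. Let $\eta>0$, and suppose that
$$\epsilon\le c,\qquad\nu+\eta\le c\sqrt\tau,\qquad R_c\ge C(1+\ell)^2\log(2+s_{\max}/\eta).$$
Then the run is correct, and each iteration detects a new source. The output is within $\eta$ of a stationary state satisfying (11), and
$$s_j|\theta_j-f_j|+\|\hat x_j-x_j\|\le C(\epsilon s+\nu+\eta)\qquad(j\in S).\tag{15}$$
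In particular, if $s_{\min}\ge2\sqrt\tau$, then MNOMP stops after exactly $K$ iterations, and (15) holds with $s=0$.

*Proof.* Fix an absolute $\zeta\le0.01$ for which Lemma 6 applies and gives $\|v^\star\|_{\rm rel}\le1/5$. We show by induction that, at each stopping test:

- the current state $v$ is within $\eta$ of a stationary state $v^\star$ with $\|v^\star\|_{\rm rel}\le1/5$;
- $s_j\ge\max\{0.9s,0.8\sqrt\tau\}$ for all $j\in S$.

Both hold for $S=\emptyset$. When they hold, (11) and (14) give
$${\rm dev}(v)\le C(\epsilon s+\nu+\eta)\le\tfrac\zeta4(s+\sqrt\tau).$$
Since $D(1/2)\ge2/\pi$,
$$\tfrac2\pi s-{\rm dev}(v)\le\max_{f\in\mathbb Z}\|a(f)^{\rm H}W\|\le s+{\rm dev}(v).$$
If the algorithm stops, then $s<2\sqrt\tau$, so (7) and (15) hold. If it continues, then $s>0.99\sqrt\tau$ and ${\rm dev}(v)\le\zeta s$. Lemma 6 then restores both properties with one more source. ∎

**Remark 1.** Since every $\Phi$ is $1$-spread, $\Delta\ge C\log2K$ suffices for arbitrary amplitudes. This includes NOMP and fully coherent sources. In the noiseless case with $s_{\min}\ge2\sqrt\tau$, the error after $K$ iterations decays geometrically in $R_c$.

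## VI. Estimation Accuracy and Stopping Criterion

In this section the scene and waveforms are fixed, and $Z$ is white Gaussian. Let $\nu$ be given by (6), and let $\mathcal E$ be the event (5), so that $\Pr(\mathcal E)\ge1-\delta$. Let ${\rm CRB}$ be the $K\times K$ Cramér–Rao matrix of the frequencies when the amplitudes are unknown. The nominal overestimating probability of [1] is
$$P_{\rm oe}(\tau)=\Pr\Big\{\max_{f\in\mathbb Z}\|a(f)^{\rm H}Z\|^2>\tau\Big\}=1-F_{\chi^2_{2T}}(2\tau/\sigma^2)^N.$$

**Theorem 2.** Suppose that $\epsilon\le c$, $\nu\le cs_{\min}$, $\tau\le s_{\min}^2/4$ and $R_c\ge C(1+\ell)^2\log(s_{\max}/\sigma)$. On $\mathcal E$, the first $K$ iterations detect the $K$ sources. Moreover:

(a) There is a vector $\xi\sim\mathcal N(0,{\rm CRB})$, linear in $Z$, such that on $\mathcal E$ the frequency error after iteration $K$ equals $\xi+r$, with
$$\mathbb E\big[1_{\mathcal E}\,r^{\rm T}{\rm CRB}^{-1}r\big]\le CK\nu^2/s_{\min}^2.$$

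(b) The estimated model order $\hat K$ satisfies
$$\Pr\{\hat K\ne K\}\le\delta+P_{\rm oe}\Big(\big(\sqrt\tau-C\sqrt K\,\nu^2/s_{\min}\big)_+^2\Big).$$

*Proof.* Put $\zeta=\nu/s_{\min}$. Apply Theorem 1 with threshold $s_{\min}^2/4$ and $\eta=\sigma^2/s_{\max}\le\sigma\zeta$. Lowering the threshold does not change the first $K$ iterations. On $\mathcal E$, they end within $\sigma\zeta$ of a stationary state $v^\star$ with ${\rm dev}(v^\star)\le C\nu$. This distance is absorbed by both bounds, so it suffices to study $v^\star$.

(a) Let $p_j=\sqrt\kappa\,s_ju_j$, and let $e(p)$ be the minimum of $E$ over the amplitudes. Let $A=[a(f_j)]$, let $P^\perp$ project onto the orthogonal complement of its range, and put
$$\mathcal Jp=\kappa^{-1/2}\sum_jp_jP^\perp a'(f_j)\phi_j^{\rm T},\qquad H=\mathcal J^*\mathcal J.$$
The Fisher information of $v$ is $2\sigma^{-2}J(0)^*J(0)$, and $H$ is the Schur complement of the amplitude block of $J(0)^*J(0)$. So the Cramér–Rao matrix of $p$ is $\frac12\sigma^2H^{-1}$, and $\frac12I\preceq H\preceq2I$. The vector $\tilde\xi=H^{-1}\mathcal J^*Z$ is centred Gaussian with exactly this covariance.

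On the segment from $0$ to $p^\star$, inequality (10) with $\beta\le C\nu$ gives $\|v_j\|+{\rm res}_j\le C\nu$. Taking Schur complements in (13) yields $\|\nabla^2e-2H\|\le C\zeta$ on this segment.

At $p=0$, the residual is $P^\perp Z$ and $\hat x_j=x_j+z_j$, where $z_j^{\rm T}$ is row $j$ of $A^\dagger Z$. Therefore
$$-\tfrac12\nabla e(0)=\mathcal J^*Z+g,\qquad g_j=\frac{\Re\langle P^\perp Z,a'(f_j)z_j^{\rm T}\rangle}{\sqrt\kappa\,s_j}.$$
The matrices $P^\perp Z$ and $A^\dagger Z$ are independent, so $\mathbb Eg_j^2\le C\sigma^4T/s_j^2\le C\sigma^2\zeta^2$. From $\nabla e(p^\star)=0$ we obtain
$$\|p^\star-\tilde\xi\|\le C\zeta\|\tilde\xi\|+C\|g\|.$$
The mean square of the right side is at most $CK\sigma^2\zeta^2$. Taking $\xi_j=\tilde\xi_j/(\sqrt\kappa\,s_j)$ proves (a).

(b) Let $\Pi$ be the real orthogonal projection onto the range of $J(0)$. Since $\|v^\star\|\le C\sqrt K\nu$, inequality (12) gives
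$$\|W-Z+J(0)v^\star\|_{\rm F}\le C\sqrt K\zeta\nu.$$
Also $J(v^\star)^*W=0$. Each block of $(J(v^\star)-J(0))^*W$ has norm at most $C\zeta\,{\rm res}_j\le C\zeta\nu$, so $\|\Pi W\|_{\rm F}\le C\sqrt K\zeta\nu$. Hence
$$\|W-(I-\Pi)Z\|_{\rm F}\le C\sqrt K\zeta\nu.$$

Anderson's inequality [15] states that translating a centred Gaussian vector cannot increase the probability of a symmetric convex set. Since $\Pi Z$ is independent of $(I-\Pi)Z$, it gives
$$\Pr\Big\{\max_{f\in\mathbb Z}\|a(f)^{\rm H}[(I-\Pi)Z]\|^2>t\Big\}\le P_{\rm oe}(t)$$
for every $t\ge0$. This proves (b). ∎

**Remark 2.** Since $\mathbb E\,\xi^{\rm T}{\rm CRB}^{-1}\xi=K$, the relative remainder in (a) is $O(\nu/s_{\min})$. Consider the per-snapshot SNR $s_{\min}^2/(\sigma^2T)$ of [1], and take $\delta=1/N$. The CRB is attained once this SNR is large compared with $1+\Gamma^2\log N/T$, even if $K$ is proportional to $N$. Part (b) shows that, as $\sigma\to0$ with the nominal $P_{\rm oe}$ fixed, $\limsup\Pr\{\hat K\ne K\}\le P_{\rm oe}$.

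## VII. Separation Threshold

### A. A scene that produces a false detection

The construction places strong sources at integer frequencies to the left of the origin and at half-integer frequencies to its right. We call this group a *lens*. Projecting it out concentrates the sidelobes of distant weak sources at the origin.

**Theorem 3.** Let $\Delta\ge C$ and $N\ge8K\Delta$. Suppose that some unit vector $w$ satisfies $|\phi_k^{\rm T}w|\ge\rho_*$ for at least $Ke^{-\Delta}$ indices $k$, and that
$$\rho_*\,e^{(1/\pi-1/\Delta)\ell}\ge C(1+\ell).\tag{16}$$
Then there is a noiseless $\Delta$-separated scene with $m_0$ amplitudes larger than $4$ and all others equal to $1$, which has the following property for every $\tau\le4$ and all sufficiently large $R_c$. MNOMP first detects the $m_0$ strong sources. It then detects a frequency more than $\Delta$ bins from every undetected source. In particular, for $\tau=4$ it outputs too many sinusoids, and the run is not correct.

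*Proof.* **The scene.** Let $p$ be the even integer in $[\Delta,\Delta+2)$, and put
$$\alpha=\frac1{\pi p},\qquad n=\lfloor Ke^{-2p}\rfloor,\qquad n'=\lceil Ke^{-p}\rceil,\qquad m_0=2n.$$
Condition (16) forces $\ell\ge10$, so $n\ge3$ and $2n+n'\le K$. Place the lens at $-jp$ and $jp+\frac12$ for $1\le j\le n$. Place the weak sources at $kp+\frac14$ for $3n<k\le K+n$. All frequency differences are at most $N/2$.

Assign waveforms with $|\phi^{\rm T}w|\ge\rho_*$ to the first $n'$ weak positions. Give each weak source amplitude $1$ and a phase for which $x^{\rm T}w\ge0$. Let $U$ be the sum of the weak sinusoids, let $P^\perp$ project out the lens atoms, and put $W_\infty=P^\perp U$.

**The false peak.** Let $A$ have the columns $a(-jp)$ and $-a(jp+\frac12)$. Atoms on the same side are orthogonal. Since $p$ is even and $\chi(u)\ge1/(\pi u)$ for $0<u<N$,
$$A^{\rm H}A=I-\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad H_{ij}=\chi\big((i+j)p+\tfrac12\big)\ge\frac\alpha{i+j+1}.$$
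Lemma 3 gives $\|H\|<1$. By the Neumann series, $(A^{\rm H}A)^{-1}$ has nonnegative entries.

For $k>3n$, the inner product of $a(kp+\frac14)$ with $a(0)$ or with any column of $A$ is real and at least $c/(kp)$. Put $y=Uw$. Then $a(0)^{\rm H}y$ and all entries of $A^{\rm H}y$ are at least
$$b:=\frac{c\rho_*}p\sum_{k=3n+1}^{3n+n'}\frac1k\ge\frac{c\rho_*}{p}\log\frac{n'}{4n}\ge c\rho_*.$$

Let $z_j=(n/(j+2))^\alpha$. For $1\le i\le n$,
$$\alpha\sum_{j=1}^n\frac{z_j}{i+j+1}\ge\alpha n^\alpha\int_{i+2}^{n+i+2}t^{-1-\alpha}\,dt\ge z_i-1.\tag{17}$$
Thus $(I-H)z\le\mathbf 1$ entrywise. By positivity of the inverse, the least squares coefficients $(A^{\rm H}A)^{-1}A^{\rm H}y$ are at least $bz_j$ on both sides of the lens.

Now $a(0)\perp a(-jp)$ and $D(jp+\frac12)\ge\alpha/(j+2)$. Using (17) with $i=1$, we get
$$\|a(0)^{\rm H}W_\infty\|\ge a(0)^{\rm H}P^\perp y\ge b\Big(1+\alpha\sum_{j=1}^n\frac{z_j}{j+2}\Big)\ge b\Big(\frac n3\Big)^\alpha\ge c\rho_*e^{(1/\pi-1/\Delta)\ell}.\tag{18}$$

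On the other hand, (8) gives $\|a(f)^{\rm H}U\|\le C(1+\ell)$ for all $f$, so $\|A^{\rm H}U\|_{\rm F}\le C\sqrt n(1+\ell)$. If $f$ is within $\Delta$ of a weak source, it is at least $np$ from the lens, and $\|A^{\rm H}a(f)\|\le C/\sqrt n$. For all such $f$,
$$\|a(f)^{\rm H}W_\infty\|\le C(1+\ell).\tag{19}$$
By (16), the bound (18) exceeds both $4$ and twice the bound (19).

**The algorithm reaches this residual.** Number the lens sources $1,\dots,2n$ and set $s_j=Q^{2n+1-j}$, with $Q$ large. Choose the phase of each lens gain so that
$$\Re\langle W_\infty,a'(f_j)x_j^{\rm T}\rangle=0.$$
This is possible because $W_\infty$ does not depend on these gains. For the full lens, $J(0)$ is independent of $Q$, and $J(0)^*W_\infty=0$. Since $U-W_\infty$ lies in the range of $J(0)$, the matrix $W_\infty$ is the projection of $U$ onto the orthogonal complement of that range.

Fix a small absolute $\zeta$. Take $R_c$ so large that the distance in Lemma 6 is always at most $1/Q$. Suppose that after $m$ iterations the state is within $1/Q$ of a stationary state $v^\star$ for $S=\{1,\dots,m\}$, with $\|v^\star\|_{\rm rel}\le C\zeta$. This holds for $m=0$.

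Let $U_m=Y-M(0)$ and $\bar J=\int_0^1J(tv^\star)\,dt$. The residual at $v^\star$ is $W=U_m-\bar Jv^\star$. By (12), $\|J(v^\star)^*\bar J-I\|\le1/2$, so stationarity gives
$$\|v^\star\|\le2\|J(v^\star)^*U_m\|.\tag{20}$$

If $m<2n$, then $s=s_{m+1}$ and $\|U_m-Y_{m+1}\|_{\rm F}\le Ks/Q$. For large $Q$, Lemma 3, (8) and (20) give
$$\|v^\star\|+\|W-Y_{m+1}\|_{\rm F}\le Cs/\Delta.$$
All other undetected amplitudes are at most $s/Q$, so ${\rm dev}(v^\star)\le Cs/\Delta$. By (14) and $\Delta\ge C$, the current state has deviation at most $\zeta s$. Since $s\ge Q$, the algorithm does not stop. Lemma 6 shows that it detects source $m+1$, which continues the induction.

If $m=2n$, then $U_m=U$, and (20) bounds $\|v^\star\|$ independently of $Q$. Hence $\|v^\star\|_{\rm rel}\to0$ as $Q\to\infty$. It follows that $W=U-J(0)v^\star+o(1)$ and $J(0)^*W=o(1)$, so $W\to W_\infty$.

Fix $Q$ large. The origin belongs to both the DFT grid and the detection grid. By (18) and (19), the algorithm continues and selects a point more than $\Delta$ from every weak source. MNOMP never deletes an estimate, whereas (7) allows only $2n$ estimates when $\tau=4$. ∎

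### B. The threshold

Let $\Delta^\star(\Phi)$ be the infimum of those $\Delta\ge1$ with the following property: for every noiseless $\Delta$-separated scene with waveforms $\Phi$ and every $\tau>0$, the run is correct for all sufficiently large $R_c$. Put
$$\lambda=\log\Big(2+\frac T{\log2K}\Big),\qquad L=\frac{\log2K}\lambda.$$

**Theorem 4.** (a) For all $K\ge2$ and $T\ge1$, every $\Phi$ satisfies
$$\Delta^\star(\Phi)\ge c(1+L).$$
Independent uniform waveforms satisfy $\Delta^\star(\Phi)\le C(1+L)$ with probability at least $1-1/(2K)$.

(b) Let $K\to\infty$ with $T/\log K\to\infty$ and $\log T=o(\log K)$. Then every $\Phi$ satisfies $\Delta^\star(\Phi)\ge(2/\pi-o(1))L$. Independent uniform waveforms satisfy, with probability at least $1-1/(2K)$,
$$\Delta^\star(\Phi)=\Big(\frac2\pi+o(1)\Big)\frac{\log K}{\log(T/\log K)}.$$

*Proof.* We have $e^{-\lambda/2}\le\rho_T\le2e^{-\lambda/2}$. By Lemma 1 and Theorem 1, random waveforms succeed on all scenes when $\Delta\ge C$ and
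$$\ell(1+\ell)\exp\Big[\Big(\frac1\pi+\frac{C_0}\Delta\Big)\ell-\frac\lambda2\Big]\le c.\tag{21}$$

For the converse, let $\Phi$ be arbitrary, let $w$ be uniform on the sphere, and put $t=\frac12\min\{1,\Delta/T\}$. Then
$$\Pr\{|\phi_k^{\rm T}w|^2\ge t\}=(1-t)^{T-1}\ge e^{-\Delta}.$$
So some $w$ has $|\phi_k^{\rm T}w|^2\ge t$ for at least $Ke^{-\Delta}$ indices. If $\ell\ge1$, then $t\ge\rho_T^2/(2\ell)$. By Theorem 3, some scene fails when $\Delta\ge C$ and
$$(1+\ell)^{-3/2}\exp\Big[\Big(\frac1\pi-\frac1\Delta\Big)\ell-\frac\lambda2\Big]\ge C.\tag{22}$$

Write $\Delta=bL$, so that $\ell=\lambda/b$, and note that $\lambda\ge\log2$. For $\Delta\ge C$, condition (21) holds when $b$ exceeds an absolute constant, and (22) holds when $b$ is a small absolute constant. If this small $b$ gives $bL<C$, the lower bound follows from $\Delta^\star\ge1$. This proves (a).

In (b), both $\lambda$ and $L$ tend to infinity. For fixed $b$, the left sides of (21) and (22) are both
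$$\exp\Big[\Big(\frac1{\pi b}-\frac12+o(1)\Big)\lambda\Big].$$
Thus (21) eventually holds for each $b>2/\pi$, and (22) for each $b<2/\pi$. ∎

**Remark 3.** Fix a large $\Delta$ and let $K\to\infty$. Solving (21) and (22) for $T$ gives (1). Any fixed positive power of $K$ snapshots therefore permits a constant separation, while no polylogarithmic number does.

**Remark 4.** Suppose that $\phi_j^{\rm H}\phi_k=\mu\in(0,1]$ for all $j\ne k$. Then $\Phi$ is $\sqrt\mu$-spread. Theorem 3 applies with $\rho_*=\sqrt\mu$ when $\bar w$ is proportional to $\sum_k\phi_k$. The same proof shows that $\Delta^\star$ is of order $1+\log(2K)/\log(2/\mu)$. A fixed correlation between the sources thus forces a logarithmic separation, however many snapshots are taken.

## VIII. Conclusion

MNOMP has been shown to recover the model order and to attain the CRB above a separation threshold. The threshold has been determined up to constants for all $K$ and $T$, and with its leading constant in a wide range. It arises because the least squares update can amplify leakage by $K^{1/(\pi\Delta)+O(\Delta^{-2})}$, while $T$ snapshots reduce coherent leakage by about $\sqrt{\log K/T}$.

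Three points are not settled here. The absolute constants have not been evaluated, so the theorems do not certify the small separations and refinement counts used in the experiments of [1]. The threshold is uniform over scenes, and a scene chosen independently of random waveforms may need less separation. Finally, when $\tau$ is low enough that every source must be reported, Theorem 3 gives a false detection but does not exclude that later refinement moves this estimate to a true source.

## Appendix: Proof of Lemma 1

(a) The first two claims follow from $\|\Phi z\|\le\|z\|_1$ and $\|\Phi z\|^2\le\|z\|^2+\mu\|z\|_1^2$. For the third, assume $T\ge\log2K$ and put $n=\lfloor T/\log2K\rfloor$.

For a fixed unit $w$, the $m$th moment of $T|w^{\rm H}\phi_k|^2$ is $T^mm!(T-1)!/(T+m-1)!\le m!$. Hence $\mathbb E\exp(T|w^{\rm H}\phi_k|^2/2)\le2$. For a set $I$ of $\min\{n,K\}$ indices,
$$\Pr\Big\{\sum_{k\in I}|w^{\rm H}\phi_k|^2>12\Big\}\le2^ne^{-6T}.$$
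Take a union bound over at most $K^n$ sets and a $\frac12$-net of at most $25^T$ unit vectors. With probability at least $1-e^{-T}\ge1-1/(2K)$, every submatrix with at most $n$ columns has norm at most $7$. Sorting $z$ by magnitude and splitting it into blocks of size $n$ gives $\|\Phi z\|\le7(\|z\|+n^{-1/2}\|z\|_1)$. Since $n\ge T/(2\log2K)$, this implies (3).

(b) Let $\mathcal Y$ be the set of vectors in (5), and let $g\sim\mathcal{CN}(0,I_N)$. Chevet's inequality [16], applied to real and imaginary parts, gives
$$\mathbb E\sup_{y\in\mathcal Y}\|y^{\rm H}Z\|\le C\sigma\Big(\sqrt T+\mathbb E\sup_{y\in\mathcal Y}|y^{\rm H}g|\Big).$$
The last supremum is at most $\Gamma\sup_f|a(f)^{\rm H}g|$. By Bernstein's inequality, $\sup_f|a(f)^{\rm H}g|$ is at most twice its maximum over $4N$ equispaced frequencies, whose mean is at most $C\sqrt{\log N}$. The supremum on the left is a $1$-Lipschitz function of $Z$ in the Frobenius norm. Gaussian concentration [16] now gives (6). ∎
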